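# PRECONDITIONING AWAY THE GRAM–SCHMIDT DEFECT HAS DOUBLY EXPONENTIAL COST: SEQUENTIAL RETRACTIONS ON THE STIEFEL MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers for orthonormal weight matrices often restore the constraint one column at a time. For thin QR and the Euclidean metric, this is known to create a tangential defect that can rule out a modified loss. The retraction and the metric are both design choices, so we ask how small the defect can be made when only the column-by-column structure is kept. On $\mathrm{St}(p,n)$ with $p\ge2$ and $n\ge p+7$, we prove that the least defect over all sequential retractions and all rotation-invariant metrics of condition number $\kappa$ is $\kappa^{-1/(2^p-2)}$, up to absolute constants. Thin QR attains this rate with column weights that decay doubly exponentially. The lower bound is topological, and it extends to every Riemannian metric at the price of one factor measuring anisotropy. We also determine when the defect can be removed entirely. A sequential retraction and a metric that give every objective a modified loss exist exactly when $p=2$ and $n\in\{2,4,8\}$, where the complex numbers, quaternions and octonions provide them. For every other shape with $p\ge2$, each such pair fails on almost every quadratic objective.

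## 1 INTRODUCTION

Training under an orthogonality constraint requires two choices. A Riemannian metric $g$ turns the derivative of the objective into a direction, and so acts as a preconditioner. A retraction $R$ turns that direction into a feasible point. Riemannian gradient descent (RGD) is then

$$X_{k+1}=R_{X_k}\big(-\eta\operatorname{grad}f(X_k)\big).\tag{1}$$

The thin QR retraction is *sequential*: its first $k$ output columns are determined once the first $k$ columns of the step are known. Columns can therefore be finalized as their updates arrive.

Euclidean gradient descent follows, to the next order in $\eta$, the gradient flow of the modified loss $f+\frac\eta4\|\operatorname{grad}f\|^2$ (Barrett & Dherin, 2021). Anonymous (2026) showed that thin QR can destroy this property. They computed its tangential defect in the Euclidean metric and exhibited objectives on $\mathrm{St}(2,4)$ and $\mathrm{St}(3,6)$ with no modified loss. They attribute the failure to sequential processing, and their remedy, the polar retraction, gives that processing up.

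This paper asks whether it has to be given up. A different sequential rule might have a smaller defect. A different metric might absorb the defect, since the order of a retraction depends on the metric. We show that the defect can indeed be made arbitrarily small, but that under rotation-invariant metrics the required condition number is doubly exponential in the number of columns. It can be made zero on only three Stiefel manifolds with more than one column.

**Contributions.**

1. **A Sharp Doubly Exponential Law.** For $n\ge p+7$, the least defect under rotation-invariant metrics of condition number $\kappa$ lies between $\frac1{128}\kappa^{-1/(2^p-2)}$ and $\sqrt2\,\kappa^{-1/(2^p-2)}$. The lower bound holds for an arbitrary metric after division by its anisotropy (Theorem 2).

2. **Exact Optimality of Gram–Schmidt.** For $n>p$, thin QR has the least defect of all sequential retractions in every column-weighted metric (Proposition 3).

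3. **A Complete Classification.** Over all Riemannian metrics, sequential RGD has a modified loss for every objective only on $\mathrm{St}(2,2)$, $\mathrm{St}(2,4)$ and $\mathrm{St}(2,8)$. Elsewhere its defect is at least $\kappa^{-1/2}/40$ (Theorem 6).

4. **Square Matrices and Blocks.** The cost remains doubly exponential on the orthogonal group (Corollary 7), and processing columns in blocks does not remove the defect (Proposition 8).

**Scope and Theoretical Regime.** We assume $2\le p\le n$ throughout. The column order is fixed, and metrics and retractions are smooth. The results concern the first correction in the step size and are entirely theoretical. Section 6 lists the cases in which our bounds are not known to be sharp.

## 2 RELATED WORK

**Retractions and Metrics.** Absil & Malick (2012) showed that projection-like retractions are second order. Further constructions of order two and higher appear in Gawlik & Leok (2018), Gutman & Lobo (2026) and Jensen & Zimmermann (2026). The use of the metric as a preconditioner is developed by Mishra & Sepulchre (2016), and Hüper et al. (2021) study a one-parameter family of Stiefel metrics. Within a one-parameter family, Peng & Gao (2026) identify the metric in which each of three given retractions is second order. These works treat particular retractions and metrics. Our lower bounds range over all sequential retractions and all metrics.

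**Implicit Regularization.** The modified loss of Barrett & Dherin (2021) was extended to geodesic steps by Halmos & Hanin (2025). The closest work to ours is Anonymous (2026). We take from it the tangential defect, the test for a modified loss through the dual 1-form, and the Euclidean formula for QR that Proposition 3 generalizes.

**Geometry of Fibre Bundles.** Several of our tools are classical. Vilms (1970) related totally geodesic submersions to flat bundles, which is the mechanism behind the case of zero defect. That small curvature forces a bundle over a sphere to be trivial is the principle behind K-area (Gromov, 1996). The passage from a trivial tangent sphere bundle to a product on the sphere is standard in the work surrounding Adams (1960). Shrinking fibres to make a bundle nearly a product is the canonical variation (Bérard-Bergery & Bourguignon, 1982), and rapidly graded weights occur in almost flat metrics (Gromov, 1978). Our main technical step is a holonomy inequality that needs no curvature bound, allows arbitrary coupling between columns, and can be iterated through all of them with absolute constants.

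## 3 PRELIMINARIES

Let $\mathcal M=\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}$. If $p=n$, we work on the component $\det X=1$, where the last column is determined by the others. Put $\bar p=\min(p,n-1)$. The columns of a point $X$ and a tangent vector $V$ are $x_j$ and $v_j$. The linear map $\pi_k$ keeps the first $k$ columns of a matrix.

We write $\|\cdot\|$ for Euclidean and Frobenius norms. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$, $\operatorname{grad}$ and $\nabla$ refer to a Riemannian metric $g$ and its Levi-Civita connection. A retraction is a smooth map defined near the zero section of $T\mathcal M$, with $R_X(0)=X$ and $\mathrm DR_X(0)=\mathrm{id}$. Thin QR is $R_X(V)=\mathrm{qf}(X+V)$, with the triangular factor normalized to have positive diagonal.

**Definition 1 (Sequential Retraction).** A retraction has a *cut at $k$* if $\pi_kV=\pi_kV'$ implies $\pi_kR_X(V)=\pi_kR_X(V')$. It is *sequential* if it has a cut at every $k<p$.

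Each output column may depend on all of $X$. Only its access to the step is restricted.

**Definition 2 (Defect).** Let $\tau[V,V]$ be the covariant acceleration of $t\mapsto R_X(tV)$ at $t=0$. It is quadratic in $V$, and $\tau[U,V]$ denotes its polarization. The *defect* is

$$\delta(R,g)=\max_{X\in\mathcal M,\ |V|=1}\big|\tau[V,V]\big|.\tag{2}$$

Pairing $\tau$ with a unit vector gives a real symmetric bilinear form. Hence $|\tau[U,V]|\le\delta|U||V|$.

**Definition 3 (Conditioning and Anisotropy).** A metric is *$\kappa$-conditioned* if

$$\kappa^{-1}\|V\|^2\le|V|^2\le\|V\|^2\quad\text{for every tangent vector }V.\tag{3}$$

Its *anisotropy* $\Lambda\ge1$ is the least constant such that $|QV|_{QX}\le\Lambda|V|_X$ for all $Q\in SO(n)$, $X$ and $V$. It is *rotation-invariant* if $\Lambda=1$.

Multiplying $g$ by a constant only rescales $\eta$, and the upper bound in (3) fixes this scale. After such a rescaling, every metric is $\kappa$-conditioned for some $\kappa$. The Euclidean metric, the canonical metric and all column-weighted metrics are rotation-invariant.

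A *modified loss* for $f$ is a function $f+\eta f_1$ whose negative gradient flow, run for time $\eta$, agrees with (1) up to $O(\eta^3)$. Write $G=\operatorname{grad}f$. As a curve in $\eta$, the time-$\eta$ flow of $-G+\eta F$ has initial velocity $-G$ and initial covariant acceleration $\nabla_GG+2F$. The step (1) has the same velocity and acceleration $\tau[G,G]$. The modified vector field is therefore

$$-\operatorname{grad}\Big(f+\frac\eta4|G|^2\Big)+\frac\eta2\,\tau[G,G].\tag{4}$$

Thus a modified loss exists exactly when $\omega_f=\langle\tau[G,G],\cdot\rangle$ is exact. The last term of (4) has norm at most $\frac\eta2\delta|G|^2$. Conversely, a nonzero defect always produces curl.

**Lemma 1 (The Defect Forces Curl).** *Let $\dim\mathcal M\ge2$. There are a point $X$, orthonormal $Y,Z\in T_X\mathcal M$, and a quadratic polynomial $f$ whose gradient and Riemannian Hessian at $X$ have norm one, such that*

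$$|d\omega_f(Y,Z)|\ge2\delta/\sqrt5.$$

*If $\delta>0$, then Lebesgue-almost every quadratic polynomial on $\mathbb R^{n\times p}$ has no modified loss.*

We use three published facts from topology.

- **(T1)** An even-dimensional sphere has no nowhere-zero continuous tangent field. The sphere $S^5$ has no two everywhere independent ones (Adams, 1962).
- **(T2)** If $S^m$, $m\ge1$, has a continuous product with a two-sided unit, then $m\in\{1,3,7\}$ (Adams, 1960).
- **(T3)** For $2\le k\le n-2$, the projection $\mathrm{St}(k+1,n)\to\mathrm{St}(k,n)$ has a continuous section only if $(k,n)$ is $(2,7)$ or $(3,8)$ (Whitehead, 1963).

## 4 THE COST OF REDUCING THE TANGENTIAL DEFECT

### 4.1 The Sharp Law

**Theorem 2 (Doubly Exponential Law).** *Let $n\ge p+7$ and $\kappa\ge1$.*

*(a) Every sequential retraction $R$ and every $\kappa$-conditioned metric $g$ of anisotropy $\Lambda$ satisfy*

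$$\delta(R,g)\ \ge\ \frac1{128\,\Lambda}\,\kappa^{-1/(2^p-2)}.\tag{5}$$

*(b) Put $\theta=\kappa^{-1/(2^p-2)}$. The metric $|V|^2=\sum_j\theta^{2^j-2}\|v_j\|^2$ is rotation-invariant and $\kappa$-conditioned, and*

$$\delta(\mathrm{qf},g)\ \le\ \sqrt2\,\kappa^{-1/(2^p-2)}.\tag{6}$$

For example, the convolutional experiment of Anonymous (2026) uses $\mathrm{St}(64,256)$. Bringing the defect down to $1/256$ there, with any sequential retraction and any rotation-invariant metric, requires $\kappa\ge2^{2^{64}-2}$.

### 4.2 Optimality of the QR Retraction

Part (b) follows from an exact computation.

**Proposition 3 (QR Is the Best Sequential Retraction).** *Let $n>p$ and $|V|^2=\sum_jw_j\|v_j\|^2$, with all $w_j>0$. Then*

$$\big|\tau_{\mathrm{qf}}[V,V]\big|^2=\sum_{i<j}\frac{4w_j^2}{w_i+w_j}\,(v_i^\top v_j)^2,\tag{7}$$

*and $\delta(R,g)\ge\delta(\mathrm{qf},g)$ for every sequential $R$. In the Euclidean metric, this least defect equals $\sqrt{1-1/p}$.*

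### 4.3 A Holonomy Inequality Between Consecutive Columns

Part (a) rests on assigning a length scale to each column. Let

$$\mathcal V_k=\{V\in T\mathcal M:\pi_kV=0\},\qquad E_j=\mathcal V_{j-1}\cap\mathcal V_j^\perp,$$

with $\mathcal V_0=T\mathcal M$. Let $P_k$ be the $g$-orthogonal projection onto $\mathcal V_k$.

Fix $j\le\bar p$ and a vector $v\perp x_1,\dots,x_j$. The tangent vector $(vx_j^\top-x_jv^\top)X$ lies in $\mathcal V_{j-1}$, has $j$-th column $v$, and has Frobenius norm at most $\sqrt2\|v\|$. It follows that $V\mapsto v_j$ is an isomorphism from $E_j$ onto $\{x_1,\dots,x_j\}^\perp$. Denote its inverse by $L_j(X)$. Then $L_j(X)v$ is the shortest tangent vector that moves column $j$ with velocity $v$ and keeps the earlier columns fixed.

Let $a_j$ and $b_j$ be the minimum and maximum of $|L_j(X)v|$ over all $X$ and all such unit vectors $v$. For a $\kappa$-conditioned metric,

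$$\kappa^{-1/2}\le a_j\le b_j\le\sqrt2,\qquad a_j\|v_j\|\le|(P_{j-1}-P_j)V|\quad(V\in\mathcal V_{j-1}).\tag{8}$$

**Lemma 4 (Almost Parallel Splitting).** *(a) If $R$ has a cut at $k$, then $\nabla_UP_k$ has operator norm at most $\delta|U|$.*

*(b) If $R$ is sequential and $g$ satisfies (3), then $b_j\le\Lambda e^{\sqrt2\pi\delta}a_j$ for all $j\le\bar p$.*

**Lemma 5 (Holonomy Inequality).** *Let $R$ be sequential and let $g$ be any metric. Fix $1\le j<\bar p$, and put $m=n-j$ and $\beta=4\pi\delta b_je^{2\pi\delta b_j}$.*

*(a) If $m$ is even, then $a_{j+1}\le\beta b_j$.*

*(b) If $m\notin\{3,7\}$, then $a_{j+1}\le\beta\big(b_j+\pi\sum_{i=j+2}^{\bar p}b_i\big)$.*

The idea is to move column $j$ from one pole of its sphere $S^m$ to the other along each meridian, carrying the later columns along. The endpoints differ by about $\delta b_j^2$. If this were small compared with the scale of column $j+1$, the transport would untwist the unit tangent bundle of $S^m$, which topology forbids. Each scale is thus at most about $\delta$ times the *square* of the previous one. Iterating this gives the exponent in Theorem 2.

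## 5 STRUCTURAL CONSEQUENCES

### 5.1 When a Modified Loss Exists

The next result involves no anisotropy factor and covers every shape.

**Theorem 6 (Classification).** *The following are equivalent.*

1. *Some metric and sequential retraction on $\mathrm{St}(p,n)$ give every smooth objective a modified loss.*
2. *Some such pair gives a modified loss to a set of quadratic objectives of positive measure.*
3. *$p=2$ and $n\in\{2,4,8\}$.*

*In all other cases, every sequential retraction and every $\kappa$-conditioned metric satisfy $\delta(R,g)\ge\kappa^{-1/2}/40$.*

The exceptional methods are explicit. Identify $\mathbb R^n$ with the complex numbers, quaternions or octonions. Put $\xi=\bar x_1x_2$ and $\dot\xi=\bar v_1x_2+\bar x_1v_2$, and define

$$|V|^2=\tfrac13\big(\|v_1\|^2+\|\dot\xi\|^2\big),\qquad R_X(V)=(x',\,x'\xi'),\quad x'=\frac{x_1+v_1}{\|x_1+v_1\|},\quad\xi'=\frac{\xi+\dot\xi}{\|\xi+\dot\xi\|}.\tag{9}$$

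This metric is $9$-conditioned and the defect is zero. The two examples of Anonymous (2026) therefore behave differently: on $\mathrm{St}(2,4)$ the failure can be repaired by a sequential method, while on $\mathrm{St}(3,6)$ it cannot. The case $\mathrm{St}(2,8)$ also shows that the hypothesis of Theorem 2(a) cannot be weakened to $n\ge p+6$.

### 5.2 Square and Nearly Square Matrices

**Corollary 7 (All Shapes).** *Suppose $q=\min(p,n-7)\ge3$, and put $r=\lfloor(q-1)/2\rfloor$. Every sequential retraction and every $\kappa$-conditioned metric of anisotropy $\Lambda$ satisfy*

$$\delta(R,g)\ge\frac1{1000\,\Lambda}\,\kappa^{-1/(2^{r+1}-2)}.$$

### 5.3 Block Orthogonalization

One might apply the polar factor within blocks of columns and Gram–Schmidt between blocks. A single cut already prevents the defect from vanishing.

**Proposition 8 (One Cut Suffices).** *Suppose $R$ has a cut at some $k$ with $2\le k\le\min(p-1,n-2)$. Then $\delta(R,g)>0$ for every metric $g$, and almost every quadratic objective has no modified loss.*

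## 6 DISCUSSION, DELIMITATIONS, AND SCOPE

**Highly anisotropic metrics.** Theorem 2 is sharp for rotation-invariant metrics and for any class of bounded anisotropy. For $p=2$ and $n\notin\{2,4,8\}$, Theorem 6 and (7) give the sharp rate $\kappa^{-1/2}$ over all metrics. For $p\ge3$, we do not know whether the factor $\Lambda$ can be removed from (5).

**Small codimension and other cuts.** We do not claim that the exponent in Corollary 7 is sharp. Proposition 8 also omits a single cut after the first column. For $p\ge3$, that case leads to the question of when $\mathrm{St}(p,n)\to S^{n-1}$ is a trivial bundle (see James, 1971), which we do not settle.

**What the defect measures.** The quantity $\delta$ is a worst case over points and directions, measured in the optimizer's own metric. Our upper bounds control the size of the last term in (4), and not its derivatives. We draw no conclusion about final accuracy, or about methods that change the column order between steps.

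## REPRODUCIBILITY STATEMENT

Appendix A proves every result from standard Riemannian geometry and the facts (T1)–(T3). No result relies on a numerical experiment.

## A PROOFS

Theorem 2 is proved after Proposition 3 and Lemmas 4 and 5, on which it depends.

**Proof of Lemma 1 (The Defect Forces Curl).** Choose $X$ and a unit vector $Y$ with $|\tau[Y,Y]|=\delta$. Write $\tau[Y,Y]=\alpha_1Y+\alpha_2Z$, where $Z\perp Y$ is a unit vector, and put $\alpha_3=\langle\tau[Y,Z],Z\rangle$. If $f$ has gradient $G$ and Hessian $H$ at $X$, then

$$d\omega_f(Y,Z)=C(G)+2D(G,H),\qquad D(G,H)=\langle\tau[G,HY],Z\rangle-\langle\tau[G,HZ],Y\rangle.$$

Here $C(G)$ collects the terms containing $\nabla\tau$ and does not depend on $H$.

Let $H_1$ be the orthogonal projection onto $Y$. Let $H_2$ exchange $Y$ and $Z$ and vanish on their orthogonal complement. Both have operator norm one, and

$$D(Y,H_1)=\alpha_2,\qquad D(Z,H_1)=\alpha_3,\qquad D(Y,H_2)=\alpha_3-\alpha_1.$$

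If $d$ is the largest of the three absolute values, then $\delta^2=\alpha_1^2+\alpha_2^2\le5d^2$. Take the corresponding pair $(G,H)$, and choose the sign of $H$ so that $|C(G)+2D(G,H)|\ge2d$.

Some linear functions on $\mathbb R^{n\times p}$ restrict to local coordinates on $\mathcal M$ at $X$. Quadratic polynomials therefore realize every gradient and Hessian at $X$, which proves the first claim. Finally, $d\omega_f(Y,Z)$ is a polynomial in the coefficients of $f$. If $\delta>0$, this polynomial is nonzero, so its zero set has measure zero. □

**Proof of Proposition 3 (QR Is the Best Sequential Retraction).** Put $W=\operatorname{diag}(w_j)$ and $S=V^\top V$. For any retraction, let $A$ be the ambient acceleration of $t\mapsto R_X(tV)$ at zero. Differentiating the constraint twice gives $X^\top A+A^\top X=-2S$.

The metric is induced by a constant ambient inner product, with normal space $\{X\Sigma W^{-1}:\Sigma=\Sigma^\top\}$. Hence $\tau[V,V]=A+X\Sigma W^{-1}$ for some symmetric $\Sigma$. The matrix $K=X^\top\tau[V,V]$ must be skew-symmetric, which gives $\Sigma_{ij}(w_i^{-1}+w_j^{-1})=2S_{ij}$. For $i<j$, we obtain

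$$K_{ji}=(X^\top A)_{ji}+\frac{2w_j}{w_i+w_j}S_{ij},\qquad|\tau[V,V]|^2\ge\sum_{i<j}(w_i+w_j)K_{ji}^2.\tag{10}$$

Equality holds when the columns of $A$ lie in the span of $X$.

For thin QR, the triangular factor of $X+tV$ is the Cholesky factor of $I+t^2S$. It equals $I+\frac{t^2}2U+O(t^4)$ with $U$ upper triangular. Thus $A=-XU$ and $(X^\top A)_{ji}=0$ for $i<j$. This proves (7).

Now let $R$ be sequential, and fix $X$ and $V$. Choose a unit vector $z$ orthogonal to the columns of $X$. For $\sigma\in\{\pm1\}^p$, let $V_\sigma$ have columns $\sigma_j\|v_j\|z$. It is tangent, and $|V_\sigma|=|V|$.

For this step and $i<j$, the entry $(X^\top A)_{ji}$ depends only on $\sigma_1,\dots,\sigma_i$, whereas $S_{ij}=\sigma_i\sigma_j\|v_i\|\|v_j\|$. Their product has mean zero over uniformly random signs. By (10),

$$\mathbb E_\sigma\big|\tau[V_\sigma,V_\sigma]\big|^2\ge\sum_{i<j}\frac{4w_j^2}{w_i+w_j}\|v_i\|^2\|v_j\|^2\ge\big|\tau_{\mathrm{qf}}[V,V]\big|^2.$$

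Therefore $\delta(R,g)\ge\delta(\mathrm{qf},g)$.

If all $w_j=1$ and $\|V\|=1$, then (7) is at most $1-\sum_j\|v_j\|^4\le1-1/p$. Equality holds when every column is $z/\sqrt p$. □

**Proof of Lemma 4 (Almost Parallel Splitting).** Let $B_k$ be the Riemannian Hessian of the matrix-valued function $\pi_k|_{\mathcal M}$. A field $V$ along a curve with velocity $U$ satisfies

$$\frac d{dt}\pi_kV=B_k[U,V]+\pi_k\nabla_tV.$$

In particular, the second derivative of $\pi_kR_X(tV)$ at zero is $(B_k+\pi_k\tau)[V,V]$. If $R$ has a cut at $k$, this is unchanged when an element of $\mathcal V_k$ is added to $V$. The symmetric bilinear map $B_k+\pi_k\tau$ therefore vanishes whenever one argument lies in $\mathcal V_k$. Consequently,

$$\frac d{dt}\pi_kV=\pi_k\big(\nabla_tV-\tau[U,V]\big)\qquad\text{if }U\in\mathcal V_k\text{ or }V\in\mathcal V_k.\tag{11}$$

*(a)* For a field $V$ in $\mathcal V_k$, equation (11) gives

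$$(\nabla_UP_k)V=(I-P_k)\nabla_UV=(I-P_k)\tau[U,V].$$

This has norm at most $\delta|U||V|$. The operator $\nabla_UP_k$ is self-adjoint. Differentiating $P_k^2=P_k$ shows that it maps $\mathcal V_k$ into $\mathcal V_k^\perp$ and $\mathcal V_k^\perp$ into $\mathcal V_k$. Its norm thus equals that of its restriction to $\mathcal V_k$.

*(b)* Put $N(X,v)=|L_j(X)v|$. Since $L_j(X)v$ is the shortest vector in $\mathcal V_{j-1}$ with $j$-th column $v$,

$$N(QX,Qv)\le\Lambda N(X,v)\qquad(Q\in SO(n)).\tag{12}$$

If $j=p<n$, then $SO(n)$ acts transitively on the pairs $(X,\pm v)$ with $\|v\|=1$, and the claim follows.

Let $j<p$. Take a curve $X(t)$ with velocity $U\in\mathcal V_j$, fix $v$, and put $V=L_j(X(t))v$. Then $\pi_jV$ is constant. By (11), $\nabla_tV-\tau[U,V]$ lies in $\mathcal V_j$ and so is orthogonal to $V$. Hence

$$\Big|\frac d{dt}\log N(X(t),v)\Big|=\frac{|\langle\tau[U,V],V\rangle|}{|V|^2}\le\delta|U|.$$

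For a unit vector $v$, a plane rotation through an angle of at most $\pi/2$ fixes $x_1,\dots,x_j$ and takes $x_{j+1}$ to $\pm v$. By (3), it moves $X$ to a frame $\tilde X$ along a path of length at most $\pi/\sqrt2$. So $N(X,v)$ is within a factor $e^{\pi\delta/\sqrt2}$ of $N(\tilde X,\tilde x_{j+1})$.

Because $SO(n)$ acts transitively on $\mathcal M$, inequality (12) shows that any two values of the latter form differ by a factor of at most $\Lambda$. Applying this to the pairs that attain $a_j$ and $b_j$ proves (b). □

**Proof of Lemma 5 (Holonomy Inequality).** Note that $m\ge2$, and write $b=b_j$.

*Step 1: transport along meridians.* Fix orthonormal vectors $x_1,\dots,x_{j-1},e$. Let $S^m$ be the unit sphere of $\{x_1,\dots,x_{j-1}\}^\perp$, and let $S^{m-1}$ be its equator orthogonal to $e$. The frames beginning with $x_1,\dots,x_{j-1}$ form a compact bundle over $S^m$ through their $j$-th column. The distribution $E_j$ is a horizontal distribution for this bundle. Let $\mathcal F$ be the fibre over $e$.

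For $u\in S^{m-1}$ and $0\le t\le\pi$, put $c(u,t)=e\cos t+u\sin t$. Let $\Phi(u,t,X)$ be the horizontal lift of this meridian starting at $X\in\mathcal F$. By compactness it exists for all $t$, and it is smooth in all its arguments. Let $h(u,t,X)$ be its $(j+1)$-th column. This is a unit tangent vector to $S^m$ at $c(u,t)$.

Let $u$ and $X$ depend on a parameter $s$, and put $T=\partial_t\Phi$ and $J=\partial_s\Phi$. Then $|T|\le b$, $J\in\mathcal V_{j-1}$ and $\nabla_tJ=\nabla_sT$. For $k\in\{j,j+1\}$ we have $P_kT=0$, so

$$\nabla_t(P_kJ)=(\nabla_TP_k)J+P_k\nabla_sT=(\nabla_TP_k)J-(\nabla_JP_k)T.$$

Lemma 4(a), which is trivial for $k=p$, yields

$$|\nabla_t(P_kJ)|\le2\delta b\,|J|.\tag{13}$$

*Step 2: dependence on the meridian.* Fix $X$ and vary $u$ at unit speed. Then $J(0)=0$, and the $j$-th column of $J$ has norm $\sin t$. Hence $|J|\le b\sin t+|P_jJ|$. By (13) and Grönwall's inequality,

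$$|P_jJ(\pi)|\le e^{2\pi\delta b}\int_0^\pi2\delta b^2\sin t\,dt=\beta b/\pi.$$

At $t=\pi$ we have $J\in\mathcal V_j$, so the last inequality in (8), which holds for any metric, gives $\|\partial_sh\|\le\beta b/(\pi a_{j+1})$. The sphere $S^{m-1}$ is connected and has diameter $\pi$. Therefore

$$\|h(u,\pi,X)-h(u',\pi,X)\|\le\rho_1:=\beta b/a_{j+1}.\tag{14}$$

*Step 3: dependence on the later columns.* Fix $u$, and vary $X$ with its first $j+1$ columns fixed. Now $J(t)\in\mathcal V_j$ for all $t$, so (13) gives $|J(t)|\le e^{2\pi\delta b}|J(0)|$.

The field $(P_j-P_{j+1})J$ vanishes at $t=0$, and by (13) its covariant derivative has norm at most $4\delta b|J|$. Its norm is therefore at most $\beta|J(0)|$ on $[0,\pi]$. It follows that $\|\partial_sh\|\le\beta|J(0)|/a_{j+1}$.

Two frames $X,X'$ with the same first $j+1$ columns can be joined, keeping those columns fixed, by a path of length at most $\pi\sum_{i=j+2}^{\bar p}b_i$. To construct it, move columns $i=j+2,\dots,\bar p$ to their targets in turn, each along a great-circle arc lifted by $L_i$. For such frames and all $u,t$,

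$$\|h(u,t,X)-h(u,t,X')\|\le\rho_2:=\frac{\pi\beta}{a_{j+1}}\sum_{i=j+2}^{\bar p}b_i.\tag{15}$$

*Step 4: closing up at the opposite pole.* Fix $u_0\in S^{m-1}$. For $z=c(u,t)$, define

$$\Psi(z,X)=h(u,t,X)+\frac t\pi\,(I-zz^\top)\big(h(u_0,\pi,X)-h(u,\pi,X)\big).$$

The right side equals $x_{j+1}$ at $t=0$ and $h(u_0,\pi,X)$ at $t=\pi$. Neither value depends on $u$. Thus $\Psi$ is well defined and continuous on $S^m\times\mathcal F$, and $\Psi(z,X)$ is tangent to $S^m$ at $z$.

By (14), $\Psi(z,X)$ lies within $\rho_1$ of the unit vector $h(u,t,X)$. If $\rho_1<1$, then $\Psi(\cdot,X)$ is a nowhere-zero tangent field. For even $m$, (T1) forces $\rho_1\ge1$, which is (a).

*Step 5: averaging out the later columns.* Suppose that $\rho_1+\rho_2<1$. For $y\in S^{m-1}$, let $\mathcal F_y$ consist of the frames in $\mathcal F$ with $x_{j+1}=y$. The stabilizer of $y$ in $SO(m)$ acts transitively on $\mathcal F_y$. Let $\mu_y$ be the invariant probability measure. Since $\mu_{Qy}=Q_*\mu_y$ for $Q\in SO(m)$, the function

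$$\bar\Psi(z,y)=\int_{\mathcal F_y}\Psi(z,X)\,d\mu_y(X)$$

is continuous.

Fix any $X'\in\mathcal F_y$. By (14) and (15), the integrand lies within $\rho_1+\rho_2$ of the unit vector $h(u,t,X')$. Hence $\bar\Psi$ never vanishes. Its normalization $\psi(z,y)$ is a unit tangent vector at $z$, and $\psi(e,y)=y$. Define

$$z*(e\cos\vartheta+y\sin\vartheta)=z\cos\vartheta+\psi(z,y)\sin\vartheta,\qquad0\le\vartheta\le\pi.\tag{16}$$

This is a continuous product on $S^m$ with two-sided unit $e$. By (T2), $m\in\{3,7\}$. For every other $m\ge2$ we conclude that $\rho_1+\rho_2\ge1$, which is (b). □

**Proof of Theorem 2 (Doubly Exponential Law).** *(a)* We may assume $\Lambda\delta\le1/128$, since otherwise (5) is immediate. Put $\varepsilon=14\Lambda\delta$. Then $4\pi e^{3\sqrt2\pi\delta}\le14$ and $\sqrt2\pi\varepsilon<1/2$.

For $j<p$ we have $n-j\ge8$. Lemmas 4(b) and 5(b), together with $b_j\le\sqrt2$, give

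$$b_{j+1}\le\varepsilon b_j\Big(b_j+\pi\sum_{i=j+2}^{\bar p}b_i\Big).\tag{17}$$

We prove by downward induction on $j$ that

$$b_{j+1}\le2\varepsilon b_j^2\le b_j/2.\tag{18}$$

The sum in (17) is empty for $j=p-1$. For smaller $j$, the induction hypothesis bounds it by $b_{j+1}$. In both cases,

$$b_{j+1}\le\varepsilon b_j^2+\sqrt2\pi\varepsilon\,b_{j+1}\le\varepsilon b_j^2+b_{j+1}/2.$$

This gives the first inequality in (18). The second follows from $2\sqrt2\varepsilon<1/2$.

Put $\nu=2^{p-1}-1\ge1$. Iterating (18) and using (8),

$$\kappa^{-1/2}\le b_p\le b_1(2\varepsilon b_1)^\nu\le(4\varepsilon)^\nu=(56\Lambda\delta)^\nu.$$

Since $2\nu=2^p-2$, inequality (5) follows.

*(b)* The weights $w_j=\theta^{2^j-2}$ are nonincreasing, with $w_1=1$, $w_p=\kappa^{-1}$ and $w_{j+1}=\theta^2w_j^2$. So the metric is $\kappa$-conditioned, and $w_j\le\theta^2w_i^2$ whenever $i<j$. For $|V|=1$, the numbers $t_j=w_j\|v_j\|^2$ sum to one. By (7) and the Cauchy–Schwarz inequality,

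$$\big|\tau_{\mathrm{qf}}[V,V]\big|^2\le\sum_{i<j}\frac{4w_j}{w_i^2}\,t_it_j\le4\theta^2\sum_{i<j}t_it_j\le2\theta^2.$$

This is (6). □

**Proof of Theorem 6 (Classification).** Suppose statement 3 fails. Then $a_{j+1}\le\beta b_j$ holds for one of the following choices.

- If $n$ is odd, use Lemma 5(a) with $j=1$.
- If $n$ is even and $p\ge3$, use Lemma 5(a) with $j=2$.
- If $n$ is even and $p=2$, then $n-1\notin\{1,3,7\}$. Use Lemma 5(b) with $j=1$, where the sum is empty.

By (8),

$$\kappa^{-1/2}\le8\pi\delta\,e^{2\sqrt2\pi\delta}.$$

If $\delta\le1/40$, the right side is at most $40\delta$. If $\delta>1/40$, the claimed bound holds because $\kappa\ge1$. In particular, $\delta>0$ for every metric, and Lemma 1 shows that statement 2 fails. Hence 2 implies 3. Clearly 1 implies 2.

Now assume statement 3. In each of the three algebras,

$$\|xy\|=\|x\|\|y\|,\qquad\operatorname{Re}(\bar xy)=x^\top y,\qquad x(\bar xy)=\bar x(xy)=\|x\|^2y.$$

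Therefore $(x_1,x_2)\mapsto(x_1,\xi)$ is a diffeomorphism from $\mathrm{St}(2,n)$ onto $S^{n-1}\times S^{n-2}$, where the second factor consists of the imaginary unit elements. Its inverse is $(x_1,\xi)\mapsto(x_1,x_1\xi)$.

In these coordinates, (9) is a constant multiple of the product of the round metrics, and $R$ normalizes the step in each factor. On a round sphere, the curve $(x+tv)/\|x+tv\|$ has initial acceleration $-\|v\|^2x$, which is normal. So $\tau=0$, and by (4) the function $f+\frac\eta4|\operatorname{grad}f|^2$ is a modified loss for every $f$. The first output column depends only on $x_1$ and $v_1$, so $R$ is sequential. This proves statement 1.

Finally, $\|\dot\xi\|$ and $\|v_2\|$ differ by at most $\|v_1\|$. Hence $\frac13\|V\|^2\le\|v_1\|^2+\|\dot\xi\|^2\le3\|V\|^2$, and the metric (9) is $9$-conditioned. □

**Proof of Corollary 7 (All Shapes).** We may assume $\Lambda\delta\le1/1000$. With $\varepsilon=14\Lambda\delta$, inequality (17) holds for every $j<q$.

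We show by downward induction that $b_{j+1}\le b_j/2$ for these $j$. In the sum in (17), at most six terms have $i>q$, and each is at most $\sqrt2$. By the induction hypothesis, the terms with $i\le q$ total at most $b_{j+1}\le\sqrt2$. Thus

$$b_{j+1}\le\sqrt2(1+7\pi)\,\varepsilon b_j\le b_j/2.$$

At least $r$ of the indices $j<q$ have $n-j$ even. For those indices, Lemmas 4(b) and 5(a) give $\varepsilon b_{j+1}\le(\varepsilon b_j)^2$. Since $0<\varepsilon b_1<1$, we obtain

$$\kappa^{-1/2}\le b_q\le b_1(\varepsilon b_1)^{2^r-1}\le(28\Lambda\delta)^{2^r-1},$$

which implies the claim. □

**Proof of Proposition 8 (One Cut Suffices).** Suppose $\delta=0$. By Lemma 4(a), the distribution $\mathcal V_k^\perp$ is parallel. It is integrable because $\nabla$ is torsion-free. It therefore defines a flat connection on the compact bundle $\pi_k:\mathcal M\to\mathrm{St}(k,n)$. The base is simply connected because $k\le n-2$, so horizontal transport trivializes the bundle.

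The first $k+1$ columns of a section form a section of $\mathrm{St}(k+1,n)\to\mathrm{St}(k,n)$. By (T3), $n-k=5$. Fixing the first $k-1$ columns, we find that the bundle of orthonormal $(p-k)$-frames tangent to $S^5$ is trivial, with frames taken oriented if $p=n$.

By (T1), $p-k=1$, so the unit tangent bundle of $S^5$ is trivial. Choose a trivialization $\psi$ that is the identity over a point $e$. Formula (16) then defines a continuous product on $S^5$ with two-sided unit, contradicting (T2). Hence $\delta>0$, and Lemma 1 completes the proof. □
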